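\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\begin{center}
LIFETIME OF A SYSTEM WITH $N$ ELEMENTS UNDER GENERAL FAST REPAIR:\\
LIMIT THEOREMS UNIFORM IN $N$ AND EXACT CRITERIA\\
FOR THE ONE-REPAIR APPROXIMATION
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Annotation.} We study a cold standby system of $n$ elements with one repairing device, where both working and repair times have general distributions. The working time distribution is fixed and has a finite mean. If it is continuous and the mean repair time tends to zero, the system lifetime, multiplied by a stationary probability of the associated queue, is asymptotically exponential uniformly in $n$. If the mean residual repair time tends to zero uniformly, a series of convolutions can be used as the factor, and continuity is not needed. For fixed $n\ge3$ we ask when the factor can be the probability that one repair outlasts $n-1$ working periods. We give two necessary and sufficient conditions: one on the working time, for this to hold under every fast repair, and one on an unbounded rescaled repair time, for this to hold with every working time. The known theorem for exponential repair is a special case.

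\section{Introduction}

Consider $n$ identical elements served by one repairing device. One element works for a random time $\eta$, the operable ones wait in cold reserve, and each repair takes a random time $\xi$. Let $\tau$ be the first moment at which no element is operable. Golovastova [1] considered a continuous distribution $G$ of $\eta$ with finite moments and an exponential $\xi$ of rate $\mu$. Her theorem says that, for fixed $n$ and $\mu\to\infty$,
\begin{equation}\label{old}
P(\varepsilon^{n-1}\tau>t)\to e^{-t/b},\qquad \varepsilon=P(\xi>\eta),\quad b=E\eta .
\end{equation}
The case of two exponential distributions is treated in [2], and the case $n=2$ with general distributions is classical [3].

The exponential form of the limit is explained by the theorems of Keilson [4] and Solovyev [5] on rare events in regenerative processes. They leave the task of finding the probability of a crash during one regeneration cycle. In the theory of fast repair, developed by Solovyev and surveyed in [6], [7], this probability is replaced by that of a monotone path, on which no repair is completed. In our model this is
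\[
p=P(\xi>\eta_1+\dots+\eta_{n-1}),
\]
and $p=\varepsilon^{n-1}$ for exponential repair. We call this replacement the \emph{one-repair approximation}. The results known to us justify it for fixed $n$ under sufficient conditions, such as exponential working times or regular behaviour of $G$ at zero, together with conditions on the repair time. Daley and Rolski [8] and Asmussen [9] studied the analogous light traffic question for the stationary waiting time. Knessl and Tier [10] studied the mean time for a queue to reach a high level.

This paper extends \eqref{old} to general repair times. Theorems 1 and 2 give normalizing factors that are valid uniformly in $n$. The first needs a continuous $G$ and $E\xi\to0$. The second needs a uniformly small mean residual repair time. Theorems 3 and 4 give, for fixed $n\ge3$, necessary and sufficient conditions for the one-repair approximation. Each is a comparison of two repairs with one. The conditions can fail for standard distributions: with inverse Gaussian working times and constant repair times, the approximation holds for $n\le3$ and is wrong by an exponentially large factor for $n\ge4$.

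The regenerative reduction in Section 3 follows [4], [5], and the idea of normalizing by a stationary frequency of failures is also an old one. For regular $G$, the sufficiency statements in Theorems 3 and 4 overlap with the classical theory. To our knowledge, the uniform theorems in this generality and the two criteria are new.

\section{Model description}

Let $n\ge2$ and $m=n-1$. Denote the successive working times by $\eta_1,\eta_2,\ldots$ and the successive repair times by $\xi_1,\xi_2,\ldots$. They are mutually independent copies of $\eta>0$ and $\xi\ge0$, respectively, and $b=E\eta<\infty$. A broken element is replaced at once and joins the repair queue. If a repair ends at the moment of a breakdown, the repair is counted first. Let $\tau_j$, $0\le j\le m$, be the system lifetime when $j$ elements are broken at time zero, and the first working period and (for $j\ge1$) the first repair begin at that time. Put
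\[
S_k=\eta_1+\dots+\eta_k,\quad X_k=\xi_1+\dots+\xi_k,\quad G_k(t)=P(S_k<t),\quad G=G_1,
\]
with $S_0=X_0=0$.

The distribution $G$ is fixed, and the distribution $F$ of $\xi$ runs through a sequence. We assume $\varepsilon=P(\xi>\eta)>0$, since otherwise $\tau_0=\infty$. We use two regimes of fast repair:
\begin{itemize}
\item[(I)] $E\xi\to0$, and $n$ varies along the sequence in an arbitrary way;
\item[(II)] $\xi\to0$ in probability, and $n$ is fixed.
\end{itemize}
We look for factors $\lambda=\lambda(F,G,n)>0$ such that
\begin{equation}\label{lim}
\max_{0\le j<n}\ \sup_{t\ge0}\left|P(\lambda\tau_j>t)-e^{-t/b}\right|\to0 .
\end{equation}
A statement proved in regime (I) is thus uniform in $n\ge2$.

Let $W=\sup_{k\ge0}(X_k-S_k)$. For $E\xi<b$ it has the distribution of the stationary waiting time in the $GI/GI/1$ queue with interarrival time $\eta$ and service time $\xi$.

\begin{theorem}
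Let $G$ be continuous. In regime {\rm(I)}, relation \eqref{lim} holds with $\lambda$ equal to
\[
\Pi=E\left[G_{n-2}(W)-G_{n-1}(W)\right].
\]
\end{theorem}

No assumption is made here on the shape or the tail of $F$. Under a restriction on the tail, the factor can be written through convolutions alone. Put
\[
\delta=\sup\{E(\xi-t\mid\xi>t):\ t\ge0,\ P(\xi>t)>0\}.
\]
Then $E\xi\le\delta$. For exponential repair $\delta=1/\mu$, and $\delta\le c$ if $\xi\le c$.

\begin{theorem}
Let $\delta\to0$, and let $n$ vary arbitrarily. For every $G$, continuous or not, \eqref{lim} holds with $\lambda$ equal to
\[
H=\sum_{k=1}^\infty\int_0^\infty G_{k+n-2}(t)\,dF^{*k}(t).
\]
\end{theorem}

The first term of this series is $p=EG_{n-1}(\xi)$. For $n=2$ the factor $p=\varepsilon$ is always correct in regime (II). For larger $n$ we have the following two criteria.

\begin{theorem}
Fix $n\ge3$ and $G$. Relation \eqref{lim} holds with $\lambda=p$ for every sequence of repair distributions with $\xi\to0$ in probability and $p>0$ if and only if $G(t)>0$ for all $t>0$ and
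\begin{equation}\label{cG}
G_n(2t)=o\left(G_{n-1}(t)\right),\qquad t\downarrow0 .
\end{equation}
If $G(t)>0$ for all $t>0$ and \eqref{cG} fails, then the relation fails for a sequence of constant repair times.
\end{theorem}

\begin{corollary}
Let $G(t)>0$ for all $t>0$. Condition \eqref{cG} holds for all $n\ge3$ if and only if $\ln G(2t)\sim\ln G(t)$ as $t\downarrow0$.
\end{corollary}

\begin{theorem}
Fix $n\ge3$ and an unbounded random variable $\zeta\ge0$ with independent copies $\zeta_1,\zeta_2,\ldots$. Let $\xi=\zeta/\mu$, $\mu\to\infty$. Relation \eqref{lim} holds with $\lambda=p$ for every $G$ if and only if
\begin{equation}\label{cF}
P\bigl(\zeta_1+\zeta_2>nx,\ \max(\zeta_1,\zeta_2)\le(n-1)x\bigr)=o\bigl(P(\zeta>(n-1)x)\bigr)
\end{equation}
as $x\to\infty$. If \eqref{cF} fails, then the relation fails for $\eta\equiv1$.
\end{theorem}

For a standard exponential $\zeta$, the left side of \eqref{cF} is at most $(1+nx)e^{-nx}=o(e^{-(n-1)x})$. So \eqref{old} follows, and it needs neither the continuity of $G$ nor any moment beyond the first.

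\section{System operating time distribution}

Start with one broken element. Breakdowns occur at the times $S_l$ and, until the device becomes idle, repairs end at the times $X_k$. Define
\[
\sigma=\min\{k\ge1:X_k\le S_k\},\qquad \kappa=\min\{k\ge1:X_k>S_{k+m-1}\}.
\]
If the reserve were unlimited, breakdown number $\sigma$ would be the first to find no other broken element. A breakdown with number $l\le\sigma$ finds
\begin{equation}\label{finds}
l-\#\{1\le k\le l:X_k\le S_l\}
\end{equation}
other broken elements. The system crashes when this number first equals $m$. If $\kappa$ is finite and $\kappa\le\sigma$, then $X_l>S_l$ for $\kappa\le l\le\kappa+m-1$, so $\sigma\ge\kappa+m$.

Hence there are two possibilities. If $\sigma<\kappa$, the system regenerates after $L=\sigma$ working periods. If $\kappa<\sigma$, it crashes after $L=\kappa+m-1<\sigma$ working periods. Put
\[
A_k=\{\kappa=k<\sigma\},\qquad q=P(\kappa<\sigma)=\sum_{k\ge1}P(A_k).
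\]
Then $P(A_1)=p$ and $p\le q\le\varepsilon\to0$. Also $q>0$: since $\varepsilon>0$, there are $v<u$ with $P(\eta<v)P(\xi>u)>0$, and a long run of such working and repair times causes a crash.

Let $\mathcal F_k$ be generated by $\xi_1,\ldots,\xi_k$ and $\eta_1,\ldots,\eta_{k+m-1}$. Both $\kappa$ and $\sigma$ are stopping times for this filtration. On $\{\kappa<\infty\}$ put $R=X_\kappa-S_{\kappa+m-1}>0$. Then
\begin{equation}\label{shift}
X_{\kappa+i}=X_\kappa+X_i',\qquad S_{\kappa+i+m-1}=X_\kappa-R+S_i',\qquad i\ge0,
\end{equation}
where $(X',S')$ is a copy of $(X,S)$ independent of $\mathcal F_\kappa$.

\begin{lemma}\label{cyc}
In regime {\rm(I)}, $P(W>0)\to0$ and $E\sigma\to1$. In regime {\rm(II)}, $\varepsilon_m:=P(X_m>\eta)\to0$, where $\eta$ is independent of $X_m$, and
\begin{equation}\label{geo}
P(\min(\kappa,\sigma)>k)\le\varepsilon_m^{\,k/m},\qquad k\ge1 .
\end{equation}
In both regimes $EL\to1$.
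\end{lemma}

\begin{proof}
For $h>0$ the maximal inequality for sample means gives
\[
P(W>0)\le P\Bigl(\sup_kX_k/k>h\Bigr)+P\Bigl(\inf_kS_k/k<h\Bigr)\le\frac{E\xi}{h}+P\Bigl(\inf_kS_k/k<h\Bigr).
\]
By the strong law of large numbers, $\inf_kS_k/k>0$ almost surely. So $P(W>0)\to0$ in regime (I). The duality identity for ladder epochs, $E\sigma=1/P(W=0)$ (see [11]), gives $1\le EL\le E\sigma\to1$.

In regime (II), $\varepsilon_m\to0$ because $\eta>0$. Put $\theta=\min(\kappa,\sigma)$. On $\{\theta>k\}$ we have $X_k\le S_{k+m-1}$. If also $\xi_{k+1}+\dots+\xi_{k+m}\le\eta_{k+m}$, then $\sigma\le k+m$. This additional event is independent of $\mathcal F_k$, so $P(\theta>k+m)\le\varepsilon_mP(\theta>k)$. Together with $P(\theta>1)\le\varepsilon\le\varepsilon_m$, this gives \eqref{geo}. Therefore $EL\le E\theta+mq\to1$.
\end{proof}

\begin{lemma}\label{red}
In either regime, \eqref{lim} holds if and only if $\lambda\sim q$. Moreover, $qE\tau_1\to b$.
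\end{lemma}

\begin{proof}
Let $\nu$ be the number of cycles and $N$ the number of working periods up to the crash, so that $\tau_1=S_N$. The variable $\nu$ is geometric with parameter $q\to0$, so $q\nu$ converges in distribution to the standard exponential law. By Wald's identity, $EN=EL/q$ and $qE\tau_1=bEL\to b$. Since $N\ge\nu$ and $qE(N-\nu)=EL-1\to0$, the variable $qN$ has the same limit as $q\nu$. In particular $N\to\infty$ in probability. As $G$ is fixed, the strong law gives $S_N/N\to b$ in probability. Thus $q\tau_1$ converges to the exponential law with mean $b$.

Now let $j$ vary arbitrarily. Below, $\tau_1'$ denotes a variable distributed as $\tau_1$. We have $\tau_0=\eta_1+\tau_1'$. In regime (II) and for $j\ge1$, we have $\tau_j=\eta_1+\tau_1'$ on the event $\{X_j\le\eta_1\}$, whose probability is at least $1-\varepsilon_m$.

In regime (I) and for $j\ge1$, put $\sigma_j=\min\{l\ge1:X_{j+l-1}\le S_l\}$. If $W=0$, every breakdown with number $l\le\sigma_j$ finds at most $j-1<m$ other broken elements. So $\tau_j=S_{\sigma_j}+\tau_1'$ on this event. Replacing $\eta_i$ by $\min(\eta_i,1)$ can only increase $\sigma_j$, and it bounds the overshoot by $1$. Wald's identity then gives, for small $E\xi$,
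\[
ES_{\sigma_j}=bE\sigma_j\le\frac{b\,(1+nE\xi)}{E\min(\eta,1)-E\xi}=O(n).
\]
Since $\sigma\ge m+1$ on $\{\kappa<\sigma\}$, we have $qm\le E\sigma-1\to0$. So $qS_{\sigma_j}\to0$ in probability.

In all cases $q\tau_j$ has the same limit as $q\tau_1$. The limiting distribution function is continuous, so the convergence is uniform in $t$. This proves \eqref{lim} for $\lambda=q$. Another factor gives the same limit exactly when its ratio to $q$ tends to $1$.
\end{proof}

In particular, whenever \eqref{lim} holds in one of the two regimes, we also have $E\tau_1\sim b/\lambda$.

\section{Asymptotic analysis for an arbitrary number of elements}

\begin{proof}[Proof of Theorem 1]
Consider the queue with unlimited waiting room in which customer $i$ arrives at time $S_{i-1}$ and has service time $\xi_i$. The waiting times satisfy $W_1=0$ and $W_{i+1}=(W_i+\xi_i-\eta_i)^+$. So $W_{i+1}$ is distributed as $\max_{0\le k\le i}(X_k-S_k)$, which increases to $W$. Customer $i+m$ finds at least $m$ others exactly when customer $i$ has not left, that is, when
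\[
W_{i+1}>\eta_{i+1}+\dots+\eta_{i+m-1}.
\]
The two sides are independent, so the probability of this event tends to $EG_{m-1}(W)$. Thus $\Pi$ is the limiting probability that an arrival finds exactly $m$ customers. By the renewal reward theorem and \eqref{finds},
\[
\Pi\,E\sigma=EV,\qquad V=\#\{1\le k<\sigma:X_{k-1}\le S_{k+m-1}<X_k\}.
\]
If $\sigma<\kappa$, then $V=0$. If $\kappa<\sigma$, the first index counted in $V$ is $\kappa$. By \eqref{shift}, the index $\kappa+i$, $i\ge1$, can be counted only if $R+X'_{i-1}\le S_i'<R+X_i'$. Consequently
\begin{equation}\label{pi}
q\le\Pi\,E\sigma\le q(1+\alpha),\qquad \alpha=\sup_{r>0}\sum_{i\ge1}P(r+X_{i-1}\le S_i<r+X_i).
\end{equation}
The number $\alpha$ does not depend on $n$. By Lemmas \ref{cyc} and \ref{red}, it remains to show that $\alpha\to0$.

Let $Y_i=S_i-X_i$ and $U(\cdot)=\sum_{i\ge0}P(Y_i\in\cdot)$. Choose $c>0$ with $P(\eta>c)>1/2$. For small $E\xi$,
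\[
P\Bigl(\inf_{i\ge1}Y_i>c\Bigr)\ge P(\eta-\xi>c)\,P(W=0)\ge\frac12 .
\]
So after each visit to an interval of length $c$, the walk $Y$ never returns to it with probability at least $1/2$. Hence every such interval has $U$-measure at most $2$. Put
\[
\omega(h)=\sum_{l\in\mathbb Z}\ \sup_{lc\le x\le(l+1)c}\bigl(G(x+h)-G(x)\bigr).
\]
The $l$-th term is at most $G((l+1)c+h)-G(lc)$, so $\omega(h)\le2+h/c$. By the continuity of $G$ and dominated convergence, $\omega(h)\downarrow0$ as $h\downarrow0$. The $i$-th event in \eqref{pi} is $\{r\le Y_{i-1}+\eta_i<r+\xi_i\}$. Therefore, for every $h>0$,
\begin{align*}
\alpha&=\sup_{r>0}E\int\bigl(G(r-y+\xi)-G(r-y)\bigr)\,U(dy)\\
&\le2E\omega(\xi)\le2\omega(h)+2\left(\frac2h+\frac1c\right)E\xi .
\end{align*}
Let $E\xi\to0$ and then $h\downarrow0$.
\end{proof}

\begin{remark}
Continuity cannot be dropped from Theorem 1. Suppose that $P(\eta=a)=w>0$, and take $n=2$. Let $\xi=2a-\gamma/2$ with probability $u=\gamma+\sqrt{G(\gamma)}$, and $\xi=\gamma$ otherwise, where $\gamma\downarrow0$. Then $E\xi\to0$ and $q=\varepsilon\le u+G(\gamma)\sim u$. If $\xi_1=2a-\gamma/2$ and $\eta_1=\eta_2=a$, then $V\ge2$. So $EV\ge q+uw^2$, and $\liminf\Pi/q\ge1+w^2$.
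\end{remark}

\begin{proof}[Proof of Theorem 2]
Put $s=1/(2\delta)$ and $g=Ee^{-s\eta}$. Then $g\to0$. We prove that, for $g<1/8$ and all $n\ge2$,
\begin{equation}\label{two}
(1-8g)H\le q\le H .
\end{equation}
Since regime (I) holds, the theorem then follows from Lemma \ref{red}.

Let $\rho$ have the distribution of $\xi-t$ given $\xi>t$, where $t\ge0$. Then $E(\rho-u)^+\le\delta P(\rho>u)$ for all $u\ge0$. In particular $E\rho\le\delta$. Multiplying by $u^{i-1}$ and integrating, we get $E\rho^{i+1}\le(i+1)\delta E\rho^i$ for $i\ge1$. So $E\rho^i\le i!\,\delta^i$ and $Ee^{s\rho}\le2$. Taking $t=0$ gives $Ee^{s\xi}\le2$, whence
\begin{equation}\label{ch}
P(r+X_i>S_i)\le e^{sr}(2g)^i,\qquad r\in\mathbb R,\ i\ge0 .
\end{equation}
It follows that $\sigma<\infty$ almost surely and that $H=\sum_{k\ge1}P(X_k>S_{k+m-1})$ is finite. Clearly $q\le P(\kappa<\infty)\le H$.

On $\{\kappa\ge k\}$ the number $t=S_{k+m-1}-X_{k-1}$ is nonnegative. There $\kappa=k$ means $\xi_k>t$, and then $R=\xi_k-t$. The variable $\xi_k$ is independent of $t$, $\{\kappa\ge k\}$ and $\{\sigma\ge k\}$ jointly. Hence
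\[
E(e^{sR};\kappa<\sigma)\le2q,\qquad E(e^{sR};\kappa<\infty)\le2H .
\]

The series $H$ is the expected number of indices $k$ with $X_k>S_{k+m-1}$. The first such index is $\kappa$, and $\sigma$ is never one of them. By \eqref{shift} and \eqref{ch}, the expected number of those below $\sigma$ is at most
\[
q+2q\sum_{i\ge1}(2g)^i=q\,\frac{1+2g}{1-2g}.
\]
In the same way, for $y\ge0$,
\[
H(y):=\sum_{k\ge1}P(X_k>S_{k+m-1}+y)\le2He^{-sy}\sum_{i\ge0}(2g)^i=\frac{2He^{-sy}}{1-2g}.
\]
The pairs $(\xi_i,\eta_i)$ with $i>\sigma$ are independent of those with $i\le\sigma$ and have the original distribution. So the expected number of indices above $\sigma$ is $EH(S_\sigma-X_\sigma)$. We always have $S_\sigma-X_\sigma\ge\eta_1-\xi_1$: there is equality if $\sigma=1$, and otherwise the right side is negative. Thus $Ee^{-s(S_\sigma-X_\sigma)}\le2g$. Adding the two parts, we obtain
\[
(1-2g)H\le(1+2g)q+4gH .
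\]
This implies \eqref{two}.
\end{proof}

\section{Asymptotic analysis of the one-repair approximation}

In this section $n\ge3$ is fixed and regime (II) holds. By Lemma \ref{red}, we must decide when $q\sim p$. The letters $c$ and $D$ denote positive constants that do not depend on the position in the sequence and may change from one formula to the next. We always take $D\ge1$.

By \eqref{geo}, $\sum_{k>K}P(A_k)\le\varepsilon_m^{K/m}$ for every $K\ge1$. So $q\sim p$ follows from the two statements
\begin{gather}
p\ge c\,\varepsilon_m^{D},\label{poly}\\
P(A_k)=o(p)\quad\text{for every fixed }k\ge2 .\label{each}
\end{gather}
To check \eqref{poly} we shall use the bound $\varepsilon_m\le mP(m\xi>\eta)$.

For $k\ge2$, the event $A_k$ implies $\sigma>1$, $X_{k-1}\le S_{k+m-2}$ and $X_k>S_{k+m-1}$. Hence on $A_k$
\begin{equation}\label{ends}
\xi_1>\eta_1\quad\text{and}\quad\xi_k>\eta_{k+m-1}.
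\end{equation}
Put $\xi^*=\max_{i\le k}\xi_i$. For each $i\le k$, at least one of the events in \eqref{ends} is independent of $\xi_i$. Also $p\ge G_m(h)P(\xi>h)$. So, if $G$ is positive on $(0,\infty)$, then for every fixed $h>0$
\begin{equation}\label{big}
P(A_k,\ \xi^*>h)\le k\varepsilon P(\xi>h)\le\frac{k\varepsilon p}{G_m(h)}=o(p).
\end{equation}

\begin{proof}[Proof of Theorem 3]
\emph{Sufficiency.} Put
\[
w_k(h)=\sup_{0<t\le h}\frac{G_{k+m-1}(kt)}{G_m(t)}.
\]
Condition \eqref{cG} says that $w_2(h)\to0$ as $h\downarrow0$. We show that the same holds for every $k\ge2$. Separating the cases $\eta_{k+m}\ge t$ and $\eta_{k+m}<t$, we get
\[
G_{k+m}((k+1)t)\le G_{k+m-1}(kt)+\int_{[0,t)}G_{k+m-1}((k+1)t-y)\,dG(y).
\]
For $0\le y<t$ we have $(k+1)t-y=ku$, where $u=t+(t-y)/k\le2t-y$. So the integral is at most
\[
w_k(2t)\int_{[0,t)}G_m(2t-y)\,dG(y)\le w_k(2t)\,G_{m+1}(2t).
\]
Thus $w_{k+1}(h)\le w_k(h)+w_k(2h)w_2(h)$, and the claim follows by induction.

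On $A_k$ we have $S_{k+m-1}<k\xi^*$. Therefore
\[
P(A_k,\ \xi^*\le h)\le E\bigl[G_{k+m-1}(k\xi^*);\ \xi^*\le h\bigr]\le w_k(h)\,EG_m(\xi^*)\le k\,w_k(h)\,p .
\]
Combining this with \eqref{big} and letting $h\downarrow0$, we obtain \eqref{each}.

For small $t$, condition \eqref{cG} gives
\[
G(2t/n)^n\le G_n(2t)\le G_m(t)\le mG(t/m).
\]
Put $r=2m/n$, which exceeds $1$ because $n\ge3$. Then $G(y)\ge c\,G(ry)^n$ for small $y$. Since $G$ is positive and monotone, this holds for all $y\ge0$ with a smaller $c$. Finitely many iterations give $G(y)\ge c\,G(m^2y)^D$. By Jensen's inequality,
\[
p\ge E\bigl[G(\xi/m)^m\bigr]\ge c\,\bigl(EG(m\xi)\bigr)^{mD}\ge c\,(\varepsilon_m/m)^{mD}.
\]
This proves \eqref{poly}.

\emph{Necessity.} First suppose that the support of $G$ has left endpoint $a>0$. Let $\xi$ take the values $ma$, $ma+1$ and $0$ with probabilities $u$, $u^3$ and $1-u-u^3$, where $u\downarrow0$. Then $0<p\le u^3$. If $\xi_1=\xi_2=ma$ and $S_{m+1}<2ma$, then $\eta_1<ma$ and $A_2$ occurs. Hence $q\ge u^2G_{m+1}(2ma)$. The last factor is positive because $2m>m+1$. So $q/p\to\infty$.

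Now let $G$ be positive on $(0,\infty)$, and take $\xi\equiv t$, so that $p=G_m(t)$. If $S_{m+1}<2t$, then $\eta_1<t$ or $\eta_2<t$. By symmetry, the event $\{S_{m+1}<2t,\ \eta_1<t\}$ has probability at least $G_n(2t)/2$. On this event either $A_2$ occurs, or $S_m<t$ and $\eta_{m+1}<2t$. Hence
\[
\frac{q-p}{p}\ge\frac{G_n(2t)}{2G_{n-1}(t)}-G(2t).
\]
As $G(2t)\to0$, the relation $q\sim p$ for $t\downarrow0$ forces \eqref{cG}.
\end{proof}

\begin{proof}[Proof of the Corollary]
We use the bounds $G(t/j)^j\le G_j(t)\le G(t)^j$. Suppose that $\ln G(2t)\sim\ln G(t)$. By monotonicity, $\ln G(ut)\sim\ln G(t)$ for every $u>0$. So $\ln G_n(2t)\sim n\ln G(t)$ and $\ln G_{n-1}(t)\sim(n-1)\ln G(t)$. Since $\ln G(t)\to-\infty$, this gives \eqref{cG}.

Conversely, suppose that \eqref{cG} holds for all $n\ge3$. Take an integer $i\ge4$ and $j=2^{i-2}$, so that $2^i\ge2(j+i)$. Applying \eqref{cG} $i$ times, we get for small $t$
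\[
G(2t)^{j+i}\le G_{j+i}(2^it)\le G_j(t)\le G(t)^j .
\]
Hence $j/(j+i)\le\ln G(2t)/\ln G(t)\le1$ for small $t$. Let $i\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem 4]
Put $T(x)=P(\zeta>x)$, $Z_k=\zeta_1+\dots+\zeta_k$ and
\[
B_k(x)=P\Bigl(Z_k>(k+m-1)x,\ \max_{i\le k}\zeta_i\le mx\Bigr).
\]
Condition \eqref{cF} reads $B_2(x)=o(T(mx))$.

\emph{Necessity.} For $\eta\equiv1$ we have $p=T(m\mu)$. The event defining $B_2(\mu)$ implies $\mu<\zeta_1\le m\mu$ and $Z_2>(m+1)\mu$, so it is contained in $A_2$. Hence $q-p\ge B_2(\mu)$, and $q\sim p$ forces \eqref{cF}.

\emph{Sufficiency.} We first show that for every $k\ge2$ there is a constant $C_k$ such that
\begin{equation}\label{ind}
\begin{gathered}
B_k(x)=o(T(mx))\quad\text{as }x\to\infty,\\
P(Z_k>(k+m-1)x)\le C_kT(mx)\quad\text{for all }x\ge0 .
\end{gathered}
\end{equation}
The second statement follows from the first, because the probability is at most $B_k(x)+kT(mx)$ and $T$ is positive and monotone. So \eqref{ind} holds for $k=2$. Assume it for some $k\ge2$. Separating the cases $\zeta_{k+1}\le x$ and $\zeta_{k+1}>x$, we get
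\[
B_{k+1}(x)\le B_k(x)+\int_{(x,mx]}P(Z_k>(k+m)x-y)\,P(\zeta\in dy).
\]
For $x<y\le mx$ write $(k+m)x-y=(k+m-1)u$. Then
\[
mu=mx-\frac{m(y-x)}{k+m-1}\ge(m+1)x-y>0 .
\]
So the integral is at most
\[
C_kP\bigl(x<\zeta_2\le mx,\ Z_2>(m+1)x\bigr)\le C_k\bigl(B_2(x)+T(x)T(mx)\bigr)=o(T(mx)).
\]
This completes the induction.

Next we check \eqref{poly}. By \eqref{ind}, $T(nx/2)^2\le C_2T(mx)$. In other words, $T(ry)\ge c\,T(y)^2$ for all $y\ge0$, with $r=2m/n>1$. Finitely many iterations give $T(m^2y)\ge c\,T(y)^D$. With $\eta^*=\max_{i\le m}\eta_i$, Jensen's inequality yields
\[
p\ge ET(m\mu\eta^*)\ge c\,E\prod_{i=1}^mT(\mu\eta_i/m)^D\ge c\,\bigl(ET(\mu\eta/m)\bigr)^{mD}\ge c\,(\varepsilon_m/m)^{mD}.
\]

It remains to prove \eqref{each}. Fix $k\ge2$, and put $l=k+m-1$ and $x=\mu S_l/l$. Then $A_k\subset\{Z_k>lx\}$. The sum of the $m$ smallest of $\eta_1,\ldots,\eta_l$ is at most $mS_l/l$. Hence
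\begin{equation}\label{sub}
T(mx)\le\sum_{I}T\Bigl(\mu\sum_{i\in I}\eta_i\Bigr),
\end{equation}
where $I$ runs through the $m$-element subsets of $\{1,\ldots,l\}$. Each term on the right has expectation $p$. There are two cases.

Suppose that $G$ is positive on $(0,\infty)$. On $A_k\cap\{\xi^*\le h\}$ all of $\eta_1,\ldots,\eta_l$ are less than $kh$. Each $I$ omits at least one index, so \eqref{ind} and \eqref{sub} give
\[
P(A_k,\ \xi^*\le h)\le C_kE\Bigl[T(mx);\ \max_{i\le l}\eta_i<kh\Bigr]\le C_k\binom lmG(kh)\,p .
\]
Combining this with \eqref{big} and letting $h\downarrow0$, we obtain \eqref{each}.

Otherwise $\eta\ge a$ almost surely for some $a>0$, and $x\ge\mu a$. By \eqref{ends}, both $\zeta_1$ and $\zeta_k$ exceed $\mu a$ on $A_k$. Separating the cases $\max_{i\le k}\zeta_i\le mx$ and $\max_{i\le k}\zeta_i>mx$, we get
\[
P(A_k\mid\eta_1,\ldots,\eta_l)\le B_k(x)+kT(\mu a)T(mx).
\]
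By \eqref{ind}, the right side is $o(T(mx))$ as $\mu\to\infty$, uniformly in $x\ge\mu a$. Taking expectations and using \eqref{sub}, we again obtain \eqref{each}.
\end{proof}

\section{Examples}

\textbf{1. Exponential repair and growing $n$.} Let $G$ be continuous and let $\xi$ be exponential with rate $\mu$. For $\mu b>1$, the $GI/M/1$ formula [11] gives $\Pi=(1-z)z^{n-1}$, where $z=P(W>0)$ is the root in $(0,1)$ of $z=Ee^{-\mu(1-z)\eta}$. By Theorem 1, the factor $z^{n-1}$ is correct uniformly in $n$. The factor $\varepsilon^{n-1}$ of [1] remains correct exactly when $n\ln(z/\varepsilon)\to0$. For exponential $G$ this means $n=o(\mu)$.

\medskip
\textbf{2. Cases in which the one-repair approximation holds for every fixed $n$.} The Corollary covers gamma, Weibull and lognormal working times. For these, the factor $p$ is correct whenever $\xi\to0$ in probability, even if $E\xi=\infty$.

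Condition \eqref{cF} holds for all $n\ge3$ if $-x^{-1}\ln T(x)$ has a finite positive limit, by Chernoff's inequality. This covers gamma and phase-type repair times. It also holds for every subexponential $\zeta$. Indeed, with $y=(n-1)x$, its left side is at most $P(Z_2>y)-P(\max(\zeta_1,\zeta_2)>y)=o(T(y))$.

\medskip
\textbf{3. Weibull repair.} Let $T(x)=e^{-x^\beta}$, $\beta>0$. Then \eqref{cF} holds if and only if
\[
\beta<\beta_n=\frac{\ln2}{\ln(2-2/n)} .
\]
Here $\beta_3\approx2.41$, $\beta_4\approx1.71$, and $\beta_n\downarrow1$. Indeed, on the event in \eqref{cF},
\[
\zeta_1^\beta+\zeta_2^\beta\ge\gamma x^\beta,\qquad\gamma=\min\{2(n/2)^\beta,\ 1+m^\beta\}.
\]
The variables $\zeta_i^\beta$ are standard exponential, so $B_2(x)\le(1+\gamma x^\beta)e^{-\gamma x^\beta}$. For $\beta<\beta_n$ we have $\gamma>m^\beta$, which gives \eqref{cF}. For $\beta\ge\beta_n$,
\[
B_2(x)\ge P(nx/2<\zeta\le mx)^2\sim e^{-2(nx/2)^\beta}\ge T(mx).
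\]

\medskip
\textbf{4. Inverse Gaussian working times.} Let $\eta$ be inverse Gaussian with mean $b$ and shape parameter $\ell$. This distribution is continuous and has all moments, as required in [1]. The sum $S_k$ has density
\[
k\sqrt{\frac{\ell}{2\pi t^3}}\,\exp\left(\frac{k\ell}b-\frac{k^2\ell}{2t}-\frac{\ell t}{2b^2}\right).
\]
Hence $G_k(t)\le e^{k\ell/b-k^2\ell/(2t)}$ for all $k\ge1$ and $t>0$, and for fixed $k$
\[
G_k(t)\sim\frac1k\sqrt{\frac{2t}{\pi\ell}}\;e^{k\ell/b-k^2\ell/(2t)},\qquad t\downarrow0 .
\]
So \eqref{cG} holds for $n=3$ and fails for every $n\ge4$.

Theorem 2 gives the correct factor. Fix $n\ge3$, put $r=n-2$, and let $\xi\equiv\delta\downarrow0$. Then $H=\sum_{k\ge1}G_{k+r}(k\delta)$. For $k\ne r$,
\[
\frac{(k+r)^2}k=4r+\frac{(k-r)^2}k\ge4r+\frac k{(r+1)^2}.
\]
By the upper bound for $G_k$, the terms with $k\ne r$ sum to $O(e^{-(2r\ell+c)/\delta})$ for some $c>0$. Thus \eqref{lim} holds with
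\[
\lambda=\sqrt{\frac{\delta}{2\pi\ell(n-2)}}\;\exp\left(-2(n-2)\ell\left(\frac1\delta-\frac1b\right)\right).
\]
Consequently $\ln E\tau_1\sim2(n-2)\ell/\delta$, with a coefficient linear in $n$. The one-repair approximation would give $(n-1)^2\ell/(2\delta)$ instead. For $n\ge4$ it overestimates the mean lifetime by the factor $\exp\bigl((1+o(1))(n-3)^2\ell/(2\delta)\bigr)$.

\begin{center}
\textbf{Literature}
\end{center}

1. Golovastova E.A. Reliability analysis of the system lifetime with $n$ working elements and repairing device under condition of the element's fast repair // 2021. arXiv:2101.07260.

2. Afanas'eva L.G., Golovastova E.A. Asymptotic analysis of reliability of a system with reserve elements and repairing device // Moscow University Mathematics Bulletin. 2021. V.~76, N~1. pp.~16--21.

3. Gnedenko B.V., Belyaev Yu.K., Solovyev A.D. Mathematical Methods of Reliability Theory. Academic Press, New York, 1969.

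4. Keilson J. A limit theorem for passage times in ergodic regenerative processes // Annals of Mathematical Statistics. 1966. V.~37. pp.~866--870.

5. Solovyev A.D. Asymptotic behavior of the time of first occurrence of a rare event in a regenerating process // Engineering Cybernetics. 1971. V.~9. pp.~1038--1048.

6. Gertsbakh I.B. Asymptotic methods in reliability theory: a review // Advances in Applied Probability. 1984. V.~16. pp.~147--175.

7. Kovalenko I.N. Rare events in queueing systems: a survey // Queueing Systems. 1994. V.~16. pp.~1--49.

8. Daley D.J., Rolski T. A light traffic approximation for a single-server queue // Mathematics of Operations Research. 1984. V.~9. pp.~624--628.

9. Asmussen S. Light traffic equivalence in single-server queues // Annals of Applied Probability. 1992. V.~2. pp.~555--574.

10. Knessl C., Tier C. Mean time for the development of large workloads and large queue lengths in the $GI/G/1$ queue // Journal of Applied Mathematics and Stochastic Analysis. 1996. V.~9. pp.~107--142.

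11. Asmussen S. Applied Probability and Queues. 2nd ed. Springer, New York, 2003.

\end{document}
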